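\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\W}{\mathcal W}
\newcommand{\de}{\mathrm d}
\newcommand{\nm}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the Central Limit Theorem for mixtures of quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Central Limit Theorem (CLT) for a Mixture of Experts (MoE) built from quantum neural networks and trained by gradient flow. For every number of experts, the fluctuation of the empirical measure solves a linear transport equation exactly, and the only random coefficient of this equation is the training residual. The solution is a continuous function of the residual and of the initial datum, so the theorem follows from the CLT at initialization and the continuous mapping theorem. No tightness argument, remainder estimate or propagation of chaos is needed. For uniform initialization on $\T^d$, the convergence holds in $C([0,T];H^{-s})$ for every $s>d/2$, and this range is optimal.
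\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Quantum Neural Networks (QNNs) are among the basic models of quantum machine learning. A QNN applies to a reference state a circuit that depends on an input $x$ and on angles $\theta$, and returns the expectation $f(\theta,x)$ of an observable. In supervised learning the angles are fitted to finitely many examples by gradient methods, and one wants to understand the outcome when the model is large.

Girardi and De Palma \cite{GD} showed that, under suitable assumptions, trained circuits with many qubits behave as Gaussian processes. Melchor Hernandez, Pastorello and De Palma \cite{MPD} considered instead the average of $N$ copies of one fixed circuit,
\begin{equation}\label{eq:moe}
F_N(\Theta,x)\coloneqq\frac1N\sum_{i=1}^N f(\theta^i,x),\qquad \Theta=(\theta^1,\dots,\theta^N)\in(\T^d)^N .
\end{equation}
They proved that the empirical measure $\mu^N_t$ of the trained parameters converges to the solution $\mu_t$ of a nonlinear continuity equation. The main theorem of Melchor Hernandez \cite[Theorems 1.1 and 3.1]{MH} concerns the next order: $\delta^N_t\coloneqq\sqrt N(\mu^N_t-\mu_t)$ converges in law to a solution of the linearized equation. The argument there goes through moment bounds, path regularity, tightness and uniqueness of limit points, as in the compactness method of \cite{FM,SS}.

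Gaussian fluctuations for deterministic mean-field dynamics go back to Braun and Hepp \cite{BH}. The work closest to the present model is that of Chen, Rotskoff, Bruna and Vanden-Eijnden \cite{CRBV} on shallow networks. They expand the particle flow around the mean-field flow, find the limit of the rescaled displacement, and obtain the CLT against a test function at a given time. The pathwise method of Tanaka \cite{Tan,CDFM} and the delta method for differential equations \cite{DD} also proceed by linearizing a solution map. Other proofs use a second-order Poincar\'e inequality \cite{Due}, or bound a quadratic remainder in a weaker Sobolev norm \cite{Tr}. Each of these approaches must control the error of a linear or Gaussian approximation. The proof below has no such error term.

\subsection{Our results}

We prove the following statement, made precise in Theorem~\ref{thm:main}.

\begin{thm}\label{thm:informal}
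Let the experts in \eqref{eq:moe} be initialized independently and uniformly on $\T^d$, and trained by the gradient flow of the quadratic loss. For all $T>0$ and $s>d/2$, the process $\delta^N$ converges in law in $C([0,T];H^{-s}(\T^d))$ to a centered Gaussian process, which solves the continuity equation linearized around $\mu_t$.
\end{thm}

The idea is to keep the empirical velocity field in the equation for $\delta^N$, and never to replace it by its limit. This gives an exact formula
\[
\delta^N=\Gamma(r^N,\delta^N_0),
\]
where $r^N$ is the vector of training residuals. The map $\Gamma$ is deterministic, independent of $N$, continuous, and linear in its second argument. The formula itself shows that $r^N$ has a deterministic limit, and the continuous mapping theorem concludes. The entire proof consists of Lemma~\ref{lem:push}, the identity \eqref{eq:split} and Section~\ref{sec:mainproof}.

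The ingredients are classical. Viewing a difference quotient as the solution of a linear equation with converging coefficients is the textbook proof of differentiable dependence on initial data \cite[Chapter V]{Har}. The splitting \eqref{eq:split} is the usual one in weak--strong stability estimates. Removing the transport term by a flow is Duhamel's principle, which \cite[Corollary 3.3]{CRBV} applies to the limit process. Our contribution is to combine these at finite $N$, along the flow of the trained experts.

Two complements, which the main proof does not use, cover the related assertions of \cite{MH}. The first extends the CLT to merely continuous test functions, through a relative entropy bound in the spirit of \cite{JW,WZZ}. The second is Sanov's principle, which we obtain by Tanaka's contraction argument \cite{Tan,CDFM}. Remarks~\ref{rem:space} and \ref{rem:rate} explain two points where the formulation in \cite{MH} has to be corrected.

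Section~\ref{sec:prelim} fixes the model and the function spaces. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} discusses the scope of the method.

\section{Preliminaries and notation}\label{sec:prelim}

Fix $T>0$ and let $\T^d=(\R/2\pi\mathbb Z)^d$. We write $\varepsilon_\theta$ for the Dirac mass at $\theta$, and $\cP(\T^d)$ for the probability measures with the Wasserstein distance $\W_2$, which metrizes weak convergence. Densities refer to the uniform probability measure. Constants $C$ are deterministic and independent of $N$.

\subsection{Classical limit theorems}

We use the following facts, the third only for Sanov's principle.
\begin{itemize}
\item[(F1)] If $Z_1,Z_2,\dots$ are i.i.d., centered and square integrable in a separable Hilbert space, then $N^{-1/2}\sum_{i\le N}Z_i$ converges in law to the centered Gaussian vector with the covariance of $Z_1$ \cite[Chapter 10]{LT}.
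\item[(F2)] In separable metric spaces, if $Y_N\to y$ in probability with $y$ constant, $Z_N\to Z$ in law, and $\Gamma$ is continuous, then $\Gamma(Y_N,Z_N)\to\Gamma(y,Z)$ in law \cite[Sections 2 and 3]{Bil}.
\item[(F3)] Let $\mu_0^N$ be the empirical measure of $N$ independent samples from $\mu_0\in\cP(\T^d)$, and let $\Psi$ be a continuous map from $\cP(\T^d)$ to a metric space. Then $\Psi(\mu^N_0)$ satisfies a large deviation principle with speed $N$ and good rate function $I_\Psi(z)=\inf\{\operatorname{Ent}(\nu|\mu_0):\Psi(\nu)=z\}$, where $\operatorname{Ent}$ is the relative entropy \cite[Theorems 6.2.10 and 4.2.1]{DZ}.
\end{itemize}

\subsection{Training data and quantum neural networks}

The training set is $\{(x_j,y_j)\}_{j=1}^n$, with $y_j\in\R$. An expert on $m$ qubits computes
\[
f(\theta,x)=\langle 0^m|U^\dagger(\theta,x)\,\mathcal O\,U(\theta,x)|0^m\rangle,\qquad
U(\theta,x)=V_d(x)e^{-i\theta_dA_d/2}\cdots V_1(x)e^{-i\theta_1A_1/2}V_0(x),
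\]
where the $V_k(x)$ are unitary, and $\mathcal O$ and the $A_k$ are Hermitian of norm at most one. As in \cite{MH}, the parameter space is $\T^d$, so $f$ is understood to be $2\pi$-periodic in each angle. We only use that $f(\cdot,x)\in C^\infty(\T^d)$ and $|f|\le1$. Set $f_j\coloneqq f(\cdot,x_j)$.

\subsection{Gradient flow and the mean-field limit}\label{sec:flow}

The initial parameters $\theta^i_0$ are independent with law $\mu_0$. They evolve by $\dot\Theta_t=-N\nabla\mathcal L(\Theta_t)$, where $\mathcal L(\Theta)=\frac12\sum_j(F_N(\Theta,x_j)-y_j)^2$. With $\mu^N_t\coloneqq\frac1N\sum_i\varepsilon_{\theta^i_t}$, this reads
\begin{equation}\label{eq:gf}
\dot\theta^i_t=\sum_{j=1}^n r^N_j(t)\nabla f_j(\theta^i_t),\qquad r^N_j(t)\coloneqq y_j-\nm{\mu^N_t,f_j}.
\end{equation}
The potentials of \cite{MH} are
\[
\mathcal V(\cdot,\mu)=\sum_j\big(y_j-\nm{\mu,f_j}\big)f_j,\qquad
\mathcal G(\cdot,\eta)=-\sum_j\nm{\eta,f_j}f_j ,
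\]
and the mean-field limit is the solution, starting from $\mu_0$, of
\begin{equation}\label{eq:mf}
\partial_t\mu_t=-\nabla\cdot\big(\nabla\mathcal V(\cdot,\mu_t)\,\mu_t\big).
\end{equation}
By \eqref{eq:gf}, $\mu^N_t$ is also a weak solution of \eqref{eq:mf}.

The residual $r^N$ lies in the complete separable metric space
\[
\cR\coloneqq\{r\in C([0,T];\R^n):\norm{r_j}_\infty\le1+|y_j|\text{ for all }j\}.
\]
For $r\in\cR$, let $X^r_t$ be the flow of $b^r_t\coloneqq\sum_jr_j(t)\nabla f_j$, and let $P^r_t$ be the push-forward by $X^r_t$:
\[
\partial_tX^r_t=b^r_t\circ X^r_t,\quad X^r_0=\mathrm{id},\qquad
\nm{P^r_t\xi,\phi}\coloneqq\nm{\xi,\phi\circ X^r_t}.
\]
By the elementary theory of differential equations \cite[Chapter V]{Har}, $X^r_t$ is a smooth diffeomorphism. For every $k$, both $X^r_t$ and its inverse are bounded and continuous in $C^k$ as functions of $(r,t)\in\cR\times[0,T]$. Gr\"onwall's inequality also gives
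\begin{equation}\label{eq:lip}
\sup_\theta\operatorname{dist}\big(X^r_t(\theta),X^{r'}_t(\theta)\big)\le C\int_0^t|r(u)-r'(u)|\,\de u .
\end{equation}

For completeness, we recall why \eqref{eq:mf} is well posed for every initial law $\nu$ (cf.\ \cite{BH,MPD}). By the method of characteristics, the weakly continuous solutions in $\cP(\T^d)$ are the curves $P^r_t\nu$ for which $r$ is a fixed point of
\[
\cR\ni r\longmapsto\big(y_j-\nm{\nu,f_j\circ X^r_\cdot}\big)_{j}\in\cR .
\]
By \eqref{eq:lip}, this map is a $\frac12$-contraction for the norm $\sup_te^{-\lambda t}|r(t)|$, with $\lambda$ large and independent of $\nu$. It therefore has a unique fixed point $r[\nu]$. We set $\bar r\coloneqq r[\mu_0]$, so that $\mu_t=P^{\bar r}_t\mu_0$ and $\bar r_j(t)=y_j-\nm{\mu_t,f_j}$.

\subsection{The functional setup}

For $\sigma\in\R$, let $H^\sigma$ be the Hilbert space of real distributions on $\T^d$ with
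\[
\norm{\xi}_\sigma^2\coloneqq\sum_{k\in\mathbb Z^d}(1+|k|^2)^\sigma|\nm{\xi,e^{-ik\cdot\theta}}|^2<\infty .
\]
The space $H^{-s}$ is dual to $H^s$. The number $\norm{\varepsilon_\theta}^2_{-s}=\sum_k(1+|k|^2)^{-s}$ is finite exactly when $s>d/2$.

\begin{lem}\label{lem:push}
Let $s\ge0$. The operators $P^r_t$ and $(P^r_t)^{-1}$ are bounded on $H^{-s}$ uniformly in $(r,t)$, and the maps $(r,t,\xi)\mapsto(P^r_t)^{\pm1}\xi$ are continuous from $\cR\times[0,T]\times H^{-s}$ to $H^{-s}$.
\end{lem}

\begin{proof}
Let $Y$ be $X^r_t$ or its inverse. For integer $s$, the chain rule and a change of variables give $\norm{\phi\circ Y}_s\le C\norm{\phi}_s$. This extends to all $s\ge0$, because an operator of norm at most $C$ on $H^k$ and on $H^{k+1}$ has norm at most $C$ on the spaces in between \cite[Chapter 5]{BL}. Duality gives the uniform bound.

For smooth $\xi$, the push-forward is the function $(\xi\circ Y^{-1})\,|\det DY^{-1}|$. It is continuous in $(r,t)$ for the uniform norm, hence in $H^{-s}$. Smooth functions are dense in $H^{-s}$, so the uniform bound yields joint continuity.
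\end{proof}

\section{Central Limit theorems for quantum neural networks}\label{sec:results}

From now on we assume that
\begin{equation}\label{eq:A}\tag{A}
\mu_0\text{ is uniform and }s>d/2,\qquad\text{or}\qquad\mu_0\text{ is arbitrary and }s>d/2+1 .
\end{equation}
The first case is the setting of the CLT in \cite{MH}. In both cases
\begin{equation}\label{eq:g}
t\longmapsto g_j(t)\coloneqq\nabla\cdot(\mu_t\nabla f_j)\quad\text{belongs to }C([0,T];H^{-s}).
\end{equation}
Indeed, in the first case $\mu_t$ has the smooth positive density $\rho_t=\det D(X^{\bar r}_t)^{-1}$, which is continuous in $t$ in every $C^k$. In the second, $t\mapsto\mu_t$ is continuous in $H^{-(s-1)}$ by Lemma~\ref{lem:push}.

Let $\delta^N_t=\sqrt N(\mu^N_t-\mu_t)$. Since $\sqrt N(r^N_j(t)-\bar r_j(t))=-\nm{\delta^N_t,f_j}$, the fluxes of the two solutions of \eqref{eq:mf} satisfy
\begin{equation}\label{eq:split}
\sqrt N\big(b^{r^N}_t\mu^N_t-b^{\bar r}_t\mu_t\big)=b^{r^N}_t\delta^N_t-\sum_j\nm{\delta^N_t,f_j}\,\mu_t\nabla f_j .
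\end{equation}
Hence $\delta^N$ solves, for $r=r^N$, the linear equation
\begin{equation}\label{eq:lin}
\partial_t\eta_t+\nabla\cdot(b^r_t\eta_t)=\sum_j\nm{\eta_t,f_j}\,g_j(t).
\end{equation}
By a solution we mean a curve $\eta\in C([0,T];H^{-s})$ such that, for every $\phi\in C^\infty(\T^d)$,
\begin{equation}\label{eq:weak}
\frac{\de}{\de t}\nm{\eta_t,\phi}=\nm{\eta_t,b^r_t\cdot\nabla\phi}+\sum_j\nm{\eta_t,f_j}\nm{g_j(t),\phi}.
\end{equation}
The curve $\delta^N$ has the required continuity by Lemma~\ref{lem:push}, because $\mu^N_t=P^{r^N}_t\mu^N_0$. For $r=\bar r$, equation \eqref{eq:lin} is precisely the limit equation of \cite{MH}:
\begin{equation}\label{eq:limit}
\partial_t\delta_t=-\nabla\cdot\big(\nabla\mathcal V(\cdot,\mu_t)\,\delta_t+\mu_t\nabla\mathcal G(\cdot,\delta_t)\big).
\end{equation}

\subsection{Our main results}

We begin with the initial time.

\begin{prop}\label{prop:init}
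We have $\E\norm{\delta^N_0}^2_{-s}\le C$, and $\delta^N_0$ converges in law in $H^{-s}$ to the centered Gaussian vector $\delta_0$ with $\E\nm{\delta_0,\phi}^2=\operatorname{Var}_{\mu_0}(\phi)$ for all $\phi\in H^s$.
\end{prop}

\begin{thm}\label{thm:main}
Assume \eqref{eq:A}. Equation \eqref{eq:limit} has a unique solution for each initial datum in $H^{-s}$. The solution $\delta$ starting from $\delta_0$ is a centered Gaussian process, and
\[
\delta^N\longrightarrow\delta\qquad\text{in law in }C([0,T];H^{-s}).
\]
Moreover, for every $N$ and every initial configuration,
\begin{equation}\label{eq:bound}
\sup_{t\le T}\norm{\delta^N_t}_{-s}\le C\norm{\delta^N_0}_{-s}.
\end{equation}
\end{thm}

\begin{cor}\label{cor:output}
The output fluctuation $\psi_N(t,x)\coloneqq\sqrt N\big(F_N(\Theta_t,x)-\nm{\mu_t,f(\cdot,x)}\big)$ converges in law in $C([0,T])$ to $\nm{\delta_t,f(\cdot,x)}$, jointly for any finite set of inputs $x$.
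\end{cor}

The test functions may be much rougher than $H^s$.

\begin{prop}\label{prop:rough}
Let $\mu_0$ be uniform. The map $\phi\mapsto\nm{\delta_t,\phi}$ extends to a bounded linear map from $C(\T^d)$ to $L^1(\mathbb P)$. For continuous $\phi$, we have $\nm{\delta^N_t,\phi}\to\nm{\delta_t,\phi}$ in law, jointly for finitely many pairs $(t,\phi)$. For $\phi\in C^1(\T^d)$, the convergence holds in law in $C([0,T])$.
\end{prop}

\begin{rem}\label{rem:space}
The statement of \cite[Theorem 3.1]{MH} names no topology, and its proof works with paths in $S'=(H^1/\R)'$. Up to an equivalent norm, $S'$ is the subspace of $H^{-1}$ that annihilates constants. For $d=1$, Theorem~\ref{thm:main} with $s=1$ therefore gives convergence in that space, uniformly in time.

For $d\ge2$, the variable $\delta^N_t$ does not belong to $S'$, nor to any $H^{-s}$ with $s\le d/2$. Otherwise, since $\mu_t$ is smooth, multiplying $\mu^N_t$ by a cutoff around one atom would put a Dirac mass in $H^{-s}$. Thus Theorem~\ref{thm:main} covers every space $H^{-s}$ in which the assertion makes sense. Proposition~\ref{prop:rough} covers, in every dimension, the test functions used in \cite{MH}: continuous ones, and those with bounded second derivatives.
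\end{rem}

Finally, define two maps from $\cP(\T^d)$ to $C([0,T];\cP(\T^d))$, the latter with the distance $\sup_t\W_2$:
\[
\Phi(\nu)_t\coloneqq P^{r[\nu]}_t\nu,\qquad\bar\Phi(\nu)_t\coloneqq P^{\bar r}_t\nu .
\]
Then $\mu^N=\Phi(\mu^N_0)$, while $\bar\mu^N\coloneqq\bar\Phi(\mu^N_0)$ is the empirical measure of the independent particles $X^{\bar r}_t(\theta^i_0)$.

\begin{thm}\label{thm:ldp}
Let $\mu_0\in\cP(\T^d)$.
\begin{itemize}
\item[a.] The process $\mu^N$ satisfies a large deviation principle with speed $N$. Its good rate function at a curve $(\nu_t)_t$ equals $\operatorname{Ent}(\nu_0|\mu_0)$ if that curve is $\Phi(\nu_0)$, and $+\infty$ otherwise. The same holds for $\bar\mu^N$, with $\bar\Phi$ in place of $\Phi$.
\item[b.] For $a>0$, we have $\mathbb P\big(\sup_t\W_2(\mu^N_t,\bar\mu^N_t)>a\big)\le C/(Na^2)$. In particular, the two processes are exponentially equivalent at speed $(\log N)^\beta$ for $0<\beta<1$.
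\end{itemize}
\end{thm}

\begin{rem}\label{rem:rate}
A common rate function is asserted in \cite[Theorem 3.2]{MH}, but the rate functions of $\mu^N$ and $\bar\mu^N$ can differ. Take $n=1$, $y_1=0$, $f_1=\cos\theta_1$ (a one-qubit rotation) and $\mu_0$ uniform, so that $\bar r=0$. Let $\nu=(1+\cos\theta_1)\mu_0$. The curve $\bar\Phi(\nu)$ is constant, whereas $\nm{\Phi(\nu)_t,f_1}$ has derivative $-1/4$ at $t=0$. The constant curve $\nu$ thus has finite rate for $\bar\mu^N$ and infinite rate for $\mu^N$.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{The Central Limit Theorem}\label{sec:mainproof}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
The vectors $Z_i=\varepsilon_{\theta^i_0}-\mu_0$ are i.i.d., centered and bounded in $H^{-s}$, and $\delta^N_0=N^{-1/2}\sum_iZ_i$. Hence $\E\norm{\delta^N_0}^2_{-s}=\E\norm{Z_1}^2_{-s}$, and (F1) applies.
\end{proof}

The next lemma is deterministic.

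\begin{lem}\label{lem:linear}
For $r\in\cR$ and $\xi\in H^{-s}$, equation \eqref{eq:lin} has a unique solution $\Gamma(r,\xi)$ starting from $\xi$. The map $\Gamma:\cR\times H^{-s}\to C([0,T];H^{-s})$ is continuous and is linear in $\xi$. It satisfies $\sup_t\norm{\Gamma(r,\xi)_t}_{-s}\le C\norm{\xi}_{-s}$, with $C$ independent of $r$.
\end{lem}

\begin{proof}
Substitute $\eta_t=P^r_tv_t$. By Lemma~\ref{lem:push}, $\eta$ is continuous in $H^{-s}$ if and only if $v$ is. We claim that \eqref{eq:lin} with $\eta_0=\xi$ is equivalent to
\begin{equation}\label{eq:ode}
v_t=\xi+\int_0^tB^r_uv_u\,\de u,\qquad
B^r_tv\coloneqq\sum_{j=1}^n\nm{v,f_j\circ X^r_t}\,(P^r_t)^{-1}g_j(t).
\end{equation}
Let $\phi$ be smooth. The curve $\phi_t=\phi\circ(X^r_t)^{-1}$ is $C^1$ in $H^s$ and satisfies $\partial_t\phi_t=-b^r_t\cdot\nabla\phi_t$. If $\eta$ is a solution, the product rule and \eqref{eq:weak} give
\[
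\frac{\de}{\de t}\nm{v_t,\phi}=\frac{\de}{\de t}\nm{\eta_t,\phi_t}
=\sum_j\nm{\eta_t,f_j}\nm{g_j(t),\phi_t}=\nm{B^r_tv_t,\phi},
\]
which is \eqref{eq:ode}. Conversely, if $v$ solves \eqref{eq:ode}, differentiating $\nm{\eta_t,\phi}=\nm{v_t,\phi\circ X^r_t}$ gives \eqref{eq:weak}.

The factors $f_j\circ X^r_t\in H^s$ and $(P^r_t)^{-1}g_j(t)\in H^{-s}$ are bounded and continuous in $(r,t)$, the latter by \eqref{eq:g} and Lemma~\ref{lem:push}. So $B^r_t$ is bounded and continuous in $(r,t)$ for the operator norm on $H^{-s}$. The linear equation \eqref{eq:ode} therefore has the unique solution $v_t=Q^r_t\xi$ given by the Picard series
\[
Q^r_t=\mathrm{Id}+\sum_{k\ge1}\int_{0<u_1<\dots<u_k<t}B^r_{u_k}\cdots B^r_{u_1}\,\de u_1\cdots\de u_k .
\]
The $k$-th term has norm at most $(CT)^k/k!$, and is norm continuous in $(r,t)$ by dominated convergence. Hence $Q^r_t$ is bounded and norm continuous. By Lemma~\ref{lem:push}, $\Gamma(r,\xi)_t=P^r_tQ^r_t\xi$ obeys the stated bound and is jointly continuous in $(r,t,\xi)$. Since $[0,T]$ is compact, $\Gamma$ is continuous into $C([0,T];H^{-s})$.
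\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:split} and Lemma~\ref{lem:linear}, we have $\delta^N=\Gamma(r^N,\delta^N_0)$, which gives \eqref{eq:bound}. Since $r^N_j-\bar r_j=-N^{-1/2}\nm{\delta^N,f_j}$, it follows that
\begin{equation}\label{eq:res}
\E\norm{r^N-\bar r}_\infty^2\le\frac CN\,\E\norm{\delta^N_0}^2_{-s}\le\frac CN .
\end{equation}
Thus $r^N\to\bar r$ in probability, while $\delta^N_0\to\delta_0$ in law. By (F2),
\[
\delta^N=\Gamma(r^N,\delta^N_0)\longrightarrow\Gamma(\bar r,\delta_0)\eqqcolon\delta\qquad\text{in law in }C([0,T];H^{-s}).
\]
By Lemma~\ref{lem:linear}, $\Gamma(\bar r,\cdot)$ maps each initial datum to the unique solution of \eqref{eq:limit}. This map is bounded and linear, so $\delta$ is centered Gaussian.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:output}]
We have $\psi_N(t,x)=\nm{\delta^N_t,f(\cdot,x)}$, and $f(\cdot,x)\in H^s$.
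\end{proof}

\subsection{Continuous test functions and Sanov's principle}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
Let $p_t$ be the smooth positive density of $\Theta_t$ on $(\T^d)^N$, and put $\ell_t=\log(p_t/\rho_t^{\otimes N})$. Liouville's formula for \eqref{eq:gf}, and equation \eqref{eq:mf}, give
\begin{align*}
\frac{\de}{\de t}\log p_t(\Theta_t)&=\sum_j\nm{\mu^N_t,\,|\nabla f_j|^2-Nr^N_j\Delta f_j},\\
\frac{\de}{\de t}\sum_i\log\rho_t(\theta^i_t)&=N\sum_j\nm{\mu^N_t,\,(r^N_j-\bar r_j)\nabla f_j\cdot\nabla\log\rho_t-\bar r_j\Delta f_j}.
\end{align*}
The function $h_j(t)=g_j(t)/\rho_t=\Delta f_j+\nabla f_j\cdot\nabla\log\rho_t$ is bounded in $H^s$ and has mean zero under $\mu_t$. Subtracting the two lines and using \eqref{eq:bound}, we get
\[
\frac{\de}{\de t}\ell_t(\Theta_t)=\sum_j\Big(\nm{\mu^N_t,|\nabla f_j|^2}+\nm{\delta^N_t,f_j}\nm{\delta^N_t,h_j(t)}\Big)\le C\big(1+\norm{\delta^N_0}_{-s}^2\big).
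\]
Since $\ell_0=0$, this yields $\E\,\ell_t(\Theta_t)\le C$.

Let $\norm{\phi}_\infty\le1$ and $G(\Theta)=N^{-1/2}\sum_i(\phi(\theta^i)-\nm{\mu_t,\phi})$. Hoeffding's lemma states that $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2/2}$ when $|Z|\le1$, so $\int e^{|G|}\,\de\mu_t^{\otimes N}\le2\sqrt e$. By Jensen's inequality,
\[
\E\big[|G(\Theta_t)|-\ell_t(\Theta_t)\big]\le\log\int e^{|G|}\,\de\mu_t^{\otimes N}\le\log(2\sqrt e).
\]
By homogeneity, this proves the first of the two bounds
\begin{equation}\label{eq:rough}
\sup_t\E|\nm{\delta^N_t,\phi}|\le C\norm{\phi}_\infty,\qquad
\E\sup_t|\nm{\delta^N_t,\phi}|\le C\norm{\phi}_{C^1}.
\end{equation}
For the second, integrate \eqref{eq:weak} in time; for $\delta^N$ it holds with any $\phi\in C^1$. Then use $|r^N_j|\le C$ and apply the first bound to $\phi$, $\nabla f_j\cdot\nabla\phi$ and $f_j$.

For smooth $\phi$, both bounds pass to $\delta$ by Theorem~\ref{thm:main} and Fatou's lemma. By density, they define $\nm{\delta_t,\phi}$ for continuous $\phi$, and give it continuous paths for $\phi\in C^1$. Now take a bounded Lipschitz function of the random vector, or of the path, in the statement. By \eqref{eq:rough}, replacing each $\phi$ by a close smooth approximation changes its expectation by an arbitrarily small amount, uniformly in $N$ and also for the limit. For smooth test functions, Theorem~\ref{thm:main} gives the convergence.
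\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
The functions $f_j\circ X^r_t$ are uniformly Lipschitz. Hence the contraction of Section~\ref{sec:flow} is Lipschitz in $\nu$ for $\W_2$, uniformly in $r$, and so is its fixed point $r[\nu]$. By \eqref{eq:lip} and the Lipschitz bound on the flows,
\[
\sup_t\W_2(P^r_t\nu,P^{r'}_t\nu')\le C\big(\W_2(\nu,\nu')+\norm{r-r'}_\infty\big).
\]
Thus $\Phi$ and $\bar\Phi$ are continuous. Since $\Phi(\nu)_0=\bar\Phi(\nu)_0=\nu$, item a follows from (F3). For item b, take $\nu=\nu'=\mu^N_0$, $r=r^N$ and $r'=\bar r$ in the last display. Then apply Markov's inequality and \eqref{eq:res}, with any $s>d/2+1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The fluctuation at finite $N$ and its limit solve the same linear equation, for two values of the training residual. In coordinates that move with the experts, this equation has a bounded generator of rank at most $n$, and the CLT reduces to continuous dependence on a parameter. No derivative of the fluctuation is ever estimated, which is why the argument reaches every $s>d/2$.

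Two questions lie outside the method as presented.
\begin{itemize}
\item The constants depend on $T$. Estimates uniform in time would have to use the decay of the loss, as \cite{CRBV} does for the limit process.
\item The constants also depend on $d$, so the proof does not treat experts whose number of parameters grows with $N$.
\end{itemize}

\end{document}
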